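# The Critical Weight in Trend Coefficient Estimation for Ergodic Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dalalyan and Kutoyants obtained Pinsker's constant for the trend of a scalar ergodic diffusion, with the squared error on the real line weighted by the square of the invariant density. We determine how far this exponent can be lowered. Consider their local Sobolev class of order $k$, whose centre satisfies their ergodicity condition and has a polynomially bounded $k$-th derivative. With the $p$-th power of the density as weight, the rate $T^{-2k/(2k+1)}$ is attainable if and only if $p>(2k+2)/(2k+1)$, and we find the optimal constant in this range. When the central trend behaves like a power at infinity, we also find the exact asymptotics of the local minimax risk for all other $p>0$. A logarithmic factor appears at the critical exponent. Below it, the rate is $T^{-kp/(k+1)}$ up to an explicit logarithmic factor, and the constant comes from a variational problem for bounded signals. The Kullback–Leibler loss, $p=1$, lies in this slow zone.

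*Mathematics Subject Classification.* 62M05, 62G05, 62C20.

*Key words and phrases.* Ergodic diffusion, trend estimation, weighted risk, minimax lower bound, Pinsker's constant, local time.

## 1. Introduction

Let $X^T=\{X_t,\ 0\le t\le T\}$ be an observed path of the stationary solution of
$$dX_t=S(X_t)\,dt+dW_t, \tag{1}$$
where $W$ is a Wiener process and the trend $S$ is unknown. The invariant density $f_S(x)$ is proportional to $\exp\{2\int_0^xS\}$. We estimate $S$, as $T\to\infty$, near a central function $S_0\in C^k(\mathbb R)$, $k\ge1$. We always assume that
$$\limsup_{|x|\to\infty}\ \operatorname{sgn}(x)S_0(x)<0,\qquad |S_0^{(k)}(x)|\le C(1+|x|)^C. \tag{2}$$
Write $f_0=f_{S_0}$ and $g=S-S_0$. Let $V_\delta$ be the set of trends with $g\in H^k_{\rm loc}(\mathbb R)$ and $\sup|g|\le\delta$. For $R,r>0$ put
$$\begin{aligned}
\Sigma_\delta&=\Big\{S\in V_\delta:\ \int\big(f_S^{(k+1)}-f_0^{(k+1)}\big)^2dx\le4R\Big\},\\
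\Theta_\delta=\Theta_\delta(r,R)&=\Big\{S\in V_\delta:\ \int\big(g^{(k)}\big)^2f_S^{\,r}\,dx\le R\Big\},\\
\widetilde\Sigma_\delta&=\big\{S\in\Theta_\delta(2,R):\ \sup|g^{(i)}|\le\delta\ \text{ for } i<k\big\}.
\end{aligned}$$
For $p>0$, the minimax risk over a class $\Theta$ is
$$\mathcal R_T(p,\Theta)=\inf_{\bar S_T}\ \sup_{S\in\Theta}\ \mathbf E_S\int_{\mathbb R}\big(\bar S_T-S\big)^2f_S^{\,p}\,dx. \tag{3}$$

Set $\beta=2k/(2k+1)$. For a slightly smoother centre, Dalalyan and Kutoyants [4] proved that $T^\beta\mathcal R_T(2,\Sigma_\delta)$ and $T^\beta\mathcal R_T(2,\widetilde\Sigma_\delta)$ tend to Pinsker's constant [14]
$$P(k,R)=(2k+1)\Big(\frac{k}{\pi(k+1)(2k+1)}\Big)^{\beta}R^{1/(2k+1)} \tag{4}$$
as $T\to\infty$ and then $\delta\to0$. They chose $p=2$ to make the constant finite and independent of $S_0$. The likelihood points instead to $p=1$, since $\frac12\int(\bar S-S)^2f_S$ is the Kullback–Leibler divergence per unit time. The Fisher information at $x$ is $f_S(x)$, so integrating the weight against its inverse suggests that every $p>1$ is admissible. We show that this is false on both classes of [4].

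Define
$$p_*=\frac{2k+r}{2k+1},\qquad q=\frac{2k+1}{2k}\,(p-p_*), \tag{5}$$
with $r=2$ for $\Sigma_\delta$ and $\widetilde\Sigma_\delta$. On each of the three classes, for small $\delta$, the rate $T^{-\beta}$ is attainable if and only if $p>p_*$. The optimal constant is then $P(k,R)(\int f_0^q)^\beta$ (Theorem 3).

For $p\le p_*$ we obtain exact asymptotics on $\Sigma_\delta$ and $\Theta_\delta$ (Theorem 4), under the additional condition
$$S_0(x)\sim-a\operatorname{sgn}(x)|x|^\nu\quad\text{as }|x|\to\infty,\qquad a>0,\ \nu\ge0. \tag{6}$$
At $p=p_*$, the divergent integral $\int f_0^q$ is replaced by the length of the interval on which $f_0\ge T^{-2k/(2k+r)}$. For $p<p_*$, the risk is produced near the two ends of that interval. There the uniform constraint and the Sobolev constraint are both active, and the constant is no longer given by Pinsker's formula. We also show that on $\Sigma_\delta$ the estimator of [4] itself loses a power of $T$ as soon as $p<2$ (Proposition 1).

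The closest subsequent results either keep $p=2$ or leave out the tails. Dalalyan [3] attained (4) adaptively with the weight $f_S^2$. Galtchouk and Pergamenshchikov [9] found the exact constant for the unweighted risk on a fixed compact interval. On the whole line, Aeckerle-Willems and Strauch [1] studied a density-weighted uniform norm, and Comte and Genon-Catalot [2] bounded the risk of projection estimators for $p=1$. A change of rate caused by tails is known in density estimation [10], [12]. To our knowledge, neither the threshold $p_*$ nor the exact asymptotics of (3) for $p\ne2$ has been obtained before.

Several ingredients of the proof are borrowed. Localization on short intervals goes back to Golubev [11] and is used in [4]. Describing a minimax constant by a Bayes variational problem follows Pinsker [14] and Donoho and Johnstone [7]. Producing an exact Gaussian shift by truncating the local time is the method of Delattre and Hoffmann [6] and of Dalalyan and Reiß [5]. A pilot estimate of the truncation level appears in [9].

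Section 2 treats a Gaussian problem uniformly in the amplitude of the signal. This uniformity lets Section 3 handle the bulk and the tails of $f_S$ by one argument. Section 4 contains consequences and limitations. The lemmas on the diffusion and on the classes are proved in the Appendix.

## 2. Estimation of a Bounded Signal in White Noise

### 2.1. The penalized risk

Consider the observations
$$dY(u)=\gamma(u)\,du+dB(u),\qquad 0\le u\le L, \tag{7}$$
where $B$ is a Wiener process. Let $\|\cdot\|$ be the norm of $L^2[0,L]$, let $H_L(A)=\{\gamma\in H^k[0,L]:\sup|\gamma|\le A\}$, and put
$$v_L(A)=\inf_{\hat\gamma}\sup_{\gamma\in H_L(A)}\big\{\mathbf E_\gamma\|\hat\gamma-\gamma\|^2-\|\gamma^{(k)}\|^2\big\}.$$
For a finitely supported prior $\pi$, let $\mathcal B(\pi)$ be its Bayes risk for the loss $\|\hat\gamma-\gamma\|^2$, and let $\mathcal E(\pi)=\int\|\gamma^{(k)}\|^2d\pi$. Denote by $\Pi_L(A)$ the set of finitely supported priors on $H_L(A)\cap C_c^\infty(0,L)$ that are invariant under $\gamma\mapsto-\gamma$. Define
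$$\psi(A)=\sup_{L>0}\ \sup_{\pi\in\Pi_L(A)}\frac{\mathcal B(\pi)-\mathcal E(\pi)}{L}. \tag{8}$$
The function $\psi$ depends only on $k$. We also need the constant
$$c_k=\frac1{2\pi}\int_{\mathbb R}(1-|\omega|^k)_+^2\,d\omega=\frac{2k^2}{\pi(k+1)(2k+1)}.$$

For $L\ge9$ fix $\chi_L\in C_c^\infty(0,L)$ with values in $[0,1]$, equal to one on $[\sqrt L,L-\sqrt L]$, and satisfying $|\chi_L^{(i)}|\le CL^{-1/2}$ for $1\le i\le k$. In this section $C$ depends only on $k$.

**Lemma 1.** *Let $L\ge9$. Let $\pi$ be a finitely supported prior on $H_L(A)$ such that $\mathcal E(\pi)\le ML$ and $\int\gamma(u)^2d\pi\le M$ for all $u$. Then*
$$\mathcal B(\pi)-\mathcal E(\pi)\le L\psi(A)+CM\sqrt L.$$

*Proof.* Let $\pi'$ be the law of $\chi_L\gamma$. With an independent Wiener process $B'$, the process $\chi_L\,dY+(1-\chi_L^2)^{1/2}dB'$ is an observation (7) of $\chi_L\gamma$. Apply the Bayes rule of $\pi'$ to it. Estimate $\gamma$ by the result on $[\sqrt L,L-\sqrt L]$ and by zero elsewhere. This gives $\mathcal B(\pi)\le\mathcal B(\pi')+2M\sqrt L$.

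For $i\le k$ and $L\ge1$ we have $\|\gamma^{(i)}\|\le C(\|\gamma\|+\|\gamma^{(k)}\|)$. By the Leibniz formula,
$$\|(\chi_L\gamma)^{(k)}\|\le\|\gamma^{(k)}\|+CL^{-1/2}\big(\|\gamma\|+\|\gamma^{(k)}\|\big).$$
Hence $\mathcal E(\pi')\le\mathcal E(\pi)+CM\sqrt L$.

Mollifying the atoms of $\pi'$ preserves the bound $A$ and changes $\mathcal B$ and $\mathcal E$ arbitrarily little. Symmetrizing preserves $\mathcal E$ and does not decrease the concave functional $\mathcal B$. The resulting prior belongs to $\Pi_L(A)$, so (8) applies. ∎

**Lemma 2.** *(i) For $\pi\in\Pi_L(A)$ and $t>0$,*
$$\mathcal B(\pi)-t^{2k}\mathcal E(\pi)\le Lt^{-1}\psi(A\sqrt t). \tag{9}$$
*The function $\psi(A)$ is nondecreasing, and $\psi(A)/A^2$ is nonincreasing.*

*(ii) We have $0<\psi(A)\le A^2$, and $\psi(A)/A^2\to1$ as $A\to0$.*

*(iii) We have $\psi(A)<c_k$, and $\psi(A)\to c_k$ as $A\to\infty$. Moreover, $v_L(A)\le c_kL+k+1$.*

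*Proof.* (i) The map $\gamma\mapsto\sqrt t\,\gamma(t\,\cdot)$ is an isometry onto $L^2[0,L/t]$. It preserves $\mathcal B$, multiplies $\mathcal E$ by $t^{2k}$, and multiplies the amplitude by $\sqrt t$. This proves (9). For $t\le1$ it follows that $t\psi(A)\le\psi(A\sqrt t)$. The monotonicity of $\psi$ is clear.

(ii) The zero estimator gives $\psi(A)\le A^2$. For the uniform prior on $\{\pm A\chi_L\}$ we have $\mathcal B\sim A^2\|\chi_L\|^2$ as $A\to0$, while $\mathcal E\le CA^2$. Thus $\liminf_{A\to0}\psi(A)/A^2\ge1-CL^{-1/2}$ for every $L\ge9$. Positivity follows by monotonicity.

(iii) Diagonalize the form $\|\gamma^{(k)}\|^2$ on $H^k[0,L]$ in an orthonormal basis of $L^2[0,L]$, with eigenvalues $\mu_1\le\mu_2\le\cdots$. The periodic functions form a subspace of codimension $k$. On it the eigenvalues are $(2\pi i/L)^{2k}$, $i\in\mathbb Z$. By the min-max principle, $\mu_{j+k}$ is at least the $j$-th of these.

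For $\eta\ge0$, multiply the $j$-th observed coefficient by $(1-\sqrt{\mu_j+\eta^2})_+$. The squared bias is at most $\|\gamma^{(k)}\|^2+\eta^2\|\gamma\|^2$. Comparing the variance with an integral, we obtain
$$v_L(A)\le L\big(\eta^2A^2+c(\eta)\big)+k+1,\qquad c(\eta)=\frac1{2\pi}\int\Big(1-\sqrt{\omega^{2k}+\eta^2}\Big)_+^2d\omega. \tag{10}$$
Note that $c(0)=c_k$. Placing $N$ independent copies of $\pi\in\Pi_L(A)$ side by side gives $N(\mathcal B(\pi)-\mathcal E(\pi))\le v_{NL}(A)$. Therefore $\psi(A)\le\eta^2A^2+c(\eta)$. By Fatou's lemma,
$$\liminf_{\eta\to0}\frac{c_k-c(\eta)}{\eta^2}\ge\frac1\pi\int_0^1(\omega^{-k}-1)\,d\omega=\infty,$$
so $\psi(A)<c_k$.

For the limit at infinity we discretize Pinsker's prior. In the scalar model $N(\vartheta,1)$, the Bayes risk of a prior $G$ is $\int(m_2-m_1^2/m_0)\,dx$, where $m_i(x)=\int\vartheta^i\phi(x-\vartheta)\,dG$ and $\phi$ is the standard normal density. By Fatou's lemma, this risk is weakly lower semicontinuous in $G$. Truncating $N(0,\sigma^2)$ and rounding towards zero therefore gives a finitely supported symmetric law with variance at most $\sigma^2$ and Bayes risk at least $\sigma^2/(1+\sigma^2)-1/L$.

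Fix $\eta\in(0,1)$. For each frequency $\omega_i=2\pi i/L\in[\eta,1)$, give the sine and cosine coefficients of $\gamma$ independent laws of this kind, with $\sigma^2=\omega_i^{-k}-1$. Set the other coefficients to zero. This prior has some finite amplitude, satisfies the assumptions of Lemma 1 with $M=\eta^{-k}$, and has
$$\mathcal B-\mathcal E\ge2\sum_i(1-\omega_i^k)^2-1.$$
Letting $L\to\infty$ and then $\eta\to0$ in Lemma 1 gives $\sup_A\psi(A)\ge c_k$. ∎

### 2.2. Almost optimal estimators and priors

The next lemma provides one length $L$ that serves all amplitudes. In particular, it shows that $\psi(A)=\lim_{L\to\infty}v_L(A)/L$.

**Lemma 3.** *Let $\varepsilon\in(0,1)$. For every sufficiently large $L$ there is $K<\infty$ such that, for all $A>0$:*

*(a) $v_L(A)<(1+\varepsilon)L\psi(A)$;*

*(b) some $\pi_A\in\Pi_L(A)$ satisfies $\mathcal B(\pi_A)-\mathcal E(\pi_A)\ge(1-\varepsilon)L\psi(A)$, and its atoms satisfy $\sup|\gamma^{(i)}|^2\le K\psi(A)$ for $0\le i\le k$.*

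*Proof.* (a) We use the following form of Fan's minimax theorem [8]. Infimum and supremum commute for a function that is convex and lower semicontinuous on a compact convex set in the minimizing variable, and concave on a convex set in the maximizing variable.

Estimators may be truncated to $[-A,A]$. They then form a weakly compact convex subset of $L^2$ of the product of Wiener and Lebesgue measures. Each risk is convex and strongly lower semicontinuous there, hence weakly lower semicontinuous. Thus $v_L(A)$ is the supremum of $\mathcal B-\mathcal E$ over all finitely supported priors on $H_L(A)$.

Only priors with $\mathcal E\le\mathcal B\le A^2L$ matter. Lemma 1 therefore gives
$$v_L(A)\le L\psi(A)+CA^2\sqrt L.$$
Choose $A_1$ with $c_k<(1+\varepsilon/2)\psi(A_1)$. For $A\le A_1$, the ratio $A^2/\psi(A)$ is bounded, so the last inequality proves (a). For $A>A_1$, use Lemma 2(iii).

(b) First allow the length to depend on $A$, and replace $\varepsilon$ by $\varepsilon/2$. For $A$ below some $A_0$, take the uniform prior on $\{\pm A\chi_{L_0}\}$ with one large $L_0$. On $[A_0,\infty)$ the function $\psi$ is continuous, nondecreasing, bounded, and bounded away from zero. Finitely many almost optimal priors from (8) therefore serve this whole range.

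Bring all these priors to a common large length $L$ by juxtaposing independent copies and padding with zero. The bound on the atoms follows from the finiteness of the family and from Lemma 2(ii). ∎

## 3. Trend Coefficient Estimation

### 3.1. Conditions and notation

By (2), there are $\delta_0,b,\kappa>0$ such that $\operatorname{sgn}(x)S(x)\le-\kappa$ for $|x|\ge b$ and $S\in V_{\delta_0}$. We always take $\delta\le\delta_0$. All constants and all terms $o(1)$ below are uniform in $S$.

The density $f_S$ is bounded above and below on $[-b,b]$. Outside this interval, $\log f_S$ decreases outwards with slope at least $2\kappa$. Hence, for small $y$, the set $\{f_S\ge y\}$ is an interval that contains $0$ and lies in $\{|x|\le C\log(1/y)\}$. Also, for $t,y>0$,
$$f_S(x)\le Ce^{-2\kappa|x|},\qquad\int_{\{f_S\le y\}}f_S^{\,t}\,dx\le C_ty^t,\qquad\Big|\int_0^x\frac{dv}{f_S(v)}\Big|\le\frac C{f_S(x)}. \tag{11}$$
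As $\delta\to0$, we have $f_S\to f_0$ locally uniformly.

Unless stated otherwise, $\delta=\delta_T\to0$. We call $\delta_T$ *slow* if $\log\delta_T=o(\log T)$. An asymptotic equivalence valid for every slow radius also holds in the iterated sense of [4], with $T\to\infty$ first and $\delta\to0$ next. Indeed, a failure of the latter would occur along some $\delta_j\to0$ and $T_j\ge\delta_j^{-j}$, and these define a slow radius.

We introduce a Lagrange multiplier $\lambda=\lambda_T$ for the Sobolev constraint, and assume that
$$\lambda=T^{-\theta+o(1)}\quad\text{for some }0<\theta<\min(1,p). \tag{12}$$
To a value $y$ of the density we attach a bandwidth and an amplitude,
$$h_\lambda(y)=(\lambda y^{r-p})^{1/2k},\qquad A_\lambda(y)=\delta\sqrt{Ty\,h_\lambda(y)}.$$
For a density $f$ and an interval $U$, put
$$F_T(\lambda,f,U)=\int_U\frac{f^p\,\psi(A_\lambda(f))}{Tf\,h_\lambda(f)}\,dx=\frac1{T\lambda^{1/2k}}\int_Uf^q\,\psi(A_\lambda(f))\,dx. \tag{13}$$
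We omit $U$ when $U=\mathbb R$. By Lemma 2(ii), the first integrand is at most $\delta^2f^p$.

Let $y_T=\lambda^{1/p}$ and $\rho_T=1/\log T$. There is $c>0$ such that, for large $T$ and $y_T/4\le y\le C$,
$$h_\lambda(y)\le T^{-c},\qquad Ty\ge T^c,\qquad\frac{y^p}{Ty}\le\lambda T^{-c}. \tag{14}$$
Each quantity is a multiple of a power of $y$, so it suffices to check the two endpoints, where (12) applies.

We shall repeatedly use two facts. First, since $(\log f_S)'=2S$ grows at most polynomially, $f_S$ is constant up to a factor $1+O(T^{-c/2})$ on any interval of length $O(T^{-c})$ that meets $\{f_S\ge y_T/4\}$. Second, by Lemma 2(i), $\psi(A')/\psi(A)\to1$ uniformly as $A'/A\to1$.

A *block* is an interval $I=[x,x+Lh]$ together with a number $n>0$. For a function $\gamma$ on $[0,L]$, define
$$(D\gamma)(x')=(nh)^{-1/2}\gamma\big((x'-x)/h\big)\ \text{ on } I,\qquad D\gamma=0\ \text{ elsewhere}.$$
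Then
$$\int_I(D\gamma)^2=\frac{\|\gamma\|^2}n,\qquad\int_I\big((D\gamma)^{(k)}\big)^2=\frac{\|\gamma^{(k)}\|^2}{nh^{2k}}. \tag{15}$$
Finally, $\Lambda_t(x)$ denotes the jointly continuous occupation density of $X$ on $[0,t]$.

### 3.2. Lower Bound

**Theorem 1.** *Assume (2) and (12). Suppose that $s>0$ and that the compact intervals $U_T\subset\{f_0\ge y_T\}$ satisfy*
$$F_T(t\lambda,f_0,U_T)=\lambda R\,s^{-1}t^{-s}\,(1+o(1))\quad\text{for every fixed }t>0. \tag{16}$$
*Then, for every $R'>R$,*
$$\mathcal R_T\big(p,\Theta_\delta(r,R')\big)\ge(1+s^{-1})\,\lambda R\,(1+o(1)).$$

*Proof.* Fix a small $\varepsilon$, and take $L$, $K$ and $\pi_A$ from Lemma 3.

*The prior.* Start at the left endpoint $x_0$ of $U_T$. As long as $x_j\in U_T$, put
$$f_{[j]}=f_0(x_j),\qquad h_j=h_\lambda(f_{[j]}),\qquad x_{j+1}=x_j+Lh_j,$$
$$n_j=(1+2\rho_T)Tf_{[j]},\qquad A_j=\delta\sqrt{n_jh_j},\qquad w_j=f_{[j]}^p/n_j.$$
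Let $D_j$ correspond to the block $I_j=[x_j,x_{j+1}]$ with the number $n_j$. Draw independent $\gamma_j\sim\pi_{A_j}$, and put $g=\sum_jD_j\gamma_j$ and $S=S_0+g$. Then $g\in C_c^\infty(\mathbb R)$ and $|g|\le\delta$. By (15),
$$e_j:=f_{[j]}^r\int_{I_j}(g^{(k)})^2dx=\lambda^{-1}w_j\|\gamma_j^{(k)}\|^2.$$
Define
$$B_T=\sum_jw_j\,\mathcal B(\pi_{A_j}),\qquad E_T=\mathbf E\sum_je_j=\lambda^{-1}\sum_jw_j\,\mathcal E(\pi_{A_j}).$$

*Evaluation of $B_T$ and $E_T$.* The sum
$$\sum_jw_jL\,t^{-1/2k}\psi(A_jt^{1/4k})$$
is, up to a factor $1+o(1)$, a Riemann sum for $F_T(t\lambda,f_0,U_T)$. The last block may extend beyond $U_T$, but it contributes $o(\lambda)$ by (14). Write $\Phi(t)=Rs^{-1}t^{-s}$. Lemma 3(b), (9) and (16) give
$$\lambda^{-1}B_T-E_T\ge(1-\varepsilon)\Phi(1)+o(1),\qquad\lambda^{-1}B_T-tE_T\le\Phi(t)+o(1).$$
Subtract the second inequality from the first, and take $t=1\pm\sqrt\varepsilon$. Since $\Phi'(1)=-R$, we obtain
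$$|E_T-R|\le C\sqrt\varepsilon+o(1),\qquad\lambda^{-1}B_T\ge(1+s^{-1})R-C\sqrt\varepsilon+o(1), \tag{17}$$
where $C$ depends only on $R$ and $s$. Take $\varepsilon$ so small that $C\sqrt\varepsilon<(R'-R)/4$.

*Concentration on the class.* By (14), $e_j=O(T^{-c})$ uniformly in $j$ and in the atoms. The variance of $\sum e_j$ therefore tends to zero.

The variables $\zeta_j=\int_{I_j}g$ are independent and symmetric, and
$$\sum_j\mathbf E\zeta_j^2\le\delta^2\sum_j|I_j|^2=O(T^{-c}\log T).$$
By the inequalities of Chebyshev and Kolmogorov, the event
$$\mathcal G=\Big\{\sum_je_j\le\frac{R+R'}2,\quad\max_j\Big|\sum_{i\le j}\zeta_i\Big|\le\rho_T^2\Big\}$$
has prior probability tending to one.

Let $\mathcal G_j\supset\mathcal G$ consist of the configurations that agree with some element of $\mathcal G$ outside the coordinate $j$. This event does not depend on $\gamma_j$. On it, $\sup_x|\int_{-\infty}^xg|\le2\rho_T^2$ for large $T$. Hence
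$$f_S/f_0=1+O(\rho_T^2)\quad\text{uniformly on }\mathbb R,$$
and the same holds if $\gamma_j$ is replaced by zero. It follows that $S\in\Theta_\delta(r,R')$ on every $\mathcal G_j$.

*The Bayes risk.* The maximal risk of any estimator is at least its risk integrated against the prior over $\bigcup_j\mathcal G_j$. This is at least
$$(1+o(1))\sum_jf_{[j]}^p\ \mathbf E\Big[\mathbf 1_{\mathcal G_j}\,\mathbf E_S\int_{I_j}(\bar S_T-S)^2dx\Big].$$
In the $j$-th term, condition on $(\gamma_i)_{i\ne j}$. Lemma 4, with accuracy $\rho_T$ and level $y_T/2$, shows that $\mathbf P_S(\max_{I_j}\Lambda_T>n_j)\to0$ uniformly in $j$ and on $\mathcal G_j$. Lemma 6 then bounds the $j$-th term from below by
$$\mathbf P(\mathcal G_j)\,w_j\big(\mathcal B(\pi_{A_j})-o(1)KL\psi(A_j)\big).$$
Since $\mathcal B(\pi_{A_j})\ge(1-\varepsilon)L\psi(A_j)$, the sum is at least $B_T(1+o(1))$. Apply (17) and let $\varepsilon\to0$. ∎

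### 3.3. Asymptotically Efficient Estimator

Fix $\varepsilon$ and take $L$ from Lemma 3. Choose an almost minimax estimator in (7) for each amplitude $(1+\varepsilon)^i$, $i\in\mathbb Z$. Rounding $A$ upwards to this grid gives estimators $\hat\gamma_A$, measurable in $A$, such that
$$\mathbf E_\gamma\|\hat\gamma_A(Y)-\gamma\|^2\le(1+\varepsilon)^3L\psi(A)+\|\gamma^{(k)}\|^2\quad\text{for all }\gamma\in H_L(A). \tag{18}$$

Let $T_0=\rho_TT$, and let $\hat f=\Lambda_{T_0}/T_0$ be the pilot estimator of the density. Starting at the origin, lay adjacent blocks to the right as follows. If the current endpoint $x$ has $\hat f(x)<y_T$, stop. Otherwise put
$$\hat f_j=\hat f(x),\qquad h_j=h_\lambda(\hat f_j),\qquad n_j=(1-4\rho_T)T\hat f_j,\qquad A_j=\delta\sqrt{n_jh_j},$$
and add a block $I_j$ of length $Lh_j$. Do the same to the left. Since $\hat f$ is continuous with compact support, there are finitely many blocks. On each of them form
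$$Y_j^T(u)=\int_{T_0}^T(D_j\mathbf 1_{[0,u]})(X_t)\,\mathbf 1\{\Lambda_t(X_t)-\Lambda_{T_0}(X_t)\le n_j\}\,\big(dX_t-S_0(X_t)\,dt\big).$$
Define $\hat S_T=S_0+\hat g$. Here $\hat g$ equals $D_j\hat\gamma_{A_j}(Y_j^T)$ on $I_j$, truncated to $[-\delta,\delta]$, and $\hat g=0$ outside the blocks.

**Theorem 2.** *Assume (2) and (12). If $\varepsilon$ tends to zero sufficiently slowly with $T$, then*
$$\sup_{S\in\Theta_\delta}\mathbf E_S\int(\hat S_T-S)^2f_S^{\,p}\,dx\le(1+o(1))\Big(\lambda R+\sup_{S\in V_\delta}F_T(\lambda,f_S)\Big).$$

*Proof.* Keep $\varepsilon$ fixed at first. Let $\Omega_1$ be the event that $|\hat f/f_S-1|\le\rho_T$ on $\{f_S\ge y_T/4\}$. Let $\Omega_2$ be the same event for $(\Lambda_T-\Lambda_{T_0})/(T-T_0)$. By Lemma 4, stationarity and (14),
$$\mathbf P_S(\Omega_1^c\cup\Omega_2^c)=O(T^{-1}\log^4T)=o(\lambda).$$
The loss is bounded, so these exceptional events contribute $o(\lambda)$.

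Work on $\Omega_1$. Suppose that a block is laid from an endpoint where $f_S\ge y_T/4$, as is the case at the origin. Then in fact $f_S\ge y_T/2$ at that endpoint, and the block has length $O(T^{-c})$. Hence $f_S\ge y_T/4$ on the whole block. By induction, $f_S=\hat f_j(1+O(\rho_T))$ on every $I_j$.

At the two final endpoints, and therefore beyond them, $f_S<2y_T$. By (11), the loss outside the blocks is at most $C\delta^2y_T^p=o(\lambda)$.

On $\Omega_1\cap\Omega_2$, for large $T$ and $x\in I_j$,
$$\Lambda_T(x)-\Lambda_{T_0}(x)\ge\frac{(1-\rho_T)^2}{1+\rho_T}\big(1-O(T^{-c/2})\big)T\hat f_j>n_j.$$
On this event, $Y_j^T$ thus coincides with the process $Y_j^\infty$ obtained by integrating up to infinity. By Lemma 5 and the Markov property, conditionally on the path up to $T_0$, the process $Y_j^\infty$ follows (7). Its signal is $\gamma_j=D_j^{-1}(g|_{I_j})\in H_L(A_j)$.

Replace $Y_j^T$ by $Y_j^\infty$, drop the indicator of $\Omega_2$, and apply (15) and (18). The remaining risk is at most
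$$(1+o(1))\,\mathbf E_S\Big[\mathbf 1_{\Omega_1}\sum_j\Big((1+\varepsilon)^3|I_j|\,\frac{\hat f_j^{\,p}\,\psi(A_j)}{n_jh_j}+\lambda\hat f_j^{\,r}\int_{I_j}(g^{(k)})^2dx\Big)\Big].$$
On $\Omega_1$, the sum is at most $(1+o(1))\big((1+\varepsilon)^3F_T(\lambda,f_S)+\lambda R\big)$. A diagonal choice of $\varepsilon$ completes the proof. ∎

### 3.4. The three zones

In each zone, $F_T$ will be asymptotically of the form $K_T\lambda^{-s}$. The choice $\lambda=(sK_T/R)^{1/(1+s)}$ then satisfies (16), and the bounds of Theorems 1 and 2 both become
$$(1+s^{-1})\,R^{s/(1+s)}(sK_T)^{1/(1+s)}. \tag{19}$$
This expression depends on $R$ through a fixed power. We may therefore apply Theorem 1 with radii increasing to $R$. For the same reason, Lemma 7 transfers the result from $\Theta_\delta(2,R)$ to $\Sigma_\delta$.

When $s=1/(2k)$ and $K_T=c_kJ/T$, the expression (19) equals $P(k,R)(J/T)^\beta$.

**Theorem 3.** *Assume (2).*

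*(a) Let $p>p_*$ and $\delta=\delta_T\to0$. The relation*
$$\lim_{T\to\infty}T^\beta\,\mathcal R_T(p,\Theta_\delta)=P(k,R)\Big(\int_{\mathbb R}f_0^{\,q}\,dx\Big)^\beta \tag{20}$$
*holds if and only if $\delta_TT^{k/(2k+1)}\to\infty$. For $r=2$, the same is true of $\Sigma_\delta$, and (20) holds for $\widetilde\Sigma_\delta$ whenever $\delta_T$ is slow.*

*(b) Let $0<p\le p_*$. Then $T^\beta\mathcal R_T(p,\Theta_\delta)\to\infty$ for every fixed $\delta\in(0,\delta_0]$. For $r=2$, the same is true of $\Sigma_\delta$ and $\widetilde\Sigma_\delta$.*

*Proof.* (a) Here $\lambda\asymp T^{-\beta}$, and (12) holds because $p>p_*>\beta$. Since $q>0$, (11) gives $\int f_S^q\to\int f_0^q$. As $\psi\le c_k$,
$$F_T(\lambda,f_S)\le(1+o(1))\,c_kT^{-1}\lambda^{-1/2k}\int f_0^q\,dx.$$
Theorem 2 yields the upper bound in (20).

On a fixed compact interval $U$ we have $A_\lambda(f_S)\asymp\delta_TT^{k/(2k+1)}$. If this tends to infinity, Lemma 2(iii) gives
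$$F_T(\lambda,f_0,U)\sim c_kT^{-1}\lambda^{-1/2k}\int_Uf_0^q\,dx.$$
Apply Theorem 1, and let $U$ increase to $\mathbb R$.

Otherwise, along a subsequence, $A_\lambda(f_S)\le A^*<\infty$ on $[-1,1]$. The coefficient $c_k\int f_0^q$ in the upper bound can then be reduced by $(c_k-\psi(A^*))\int_{-1}^1f_0^q$. This number is positive by Lemma 2(iii), so (20) fails.

It remains to treat $\widetilde\Sigma_\delta$. The upper bound follows from $\widetilde\Sigma_\delta\subset\Theta_\delta(2,R)$. For fixed $U$, the prior in Theorem 1 has $h_j\asymp T^{-1/(2k+1)}$ and $n_j\asymp T$. By Lemma 3(b),
$$\sup|g^{(i)}|\le C\max_j\,(n_jh_j)^{-1/2}h_j^{-i}=O\big(T^{-(k-i)/(2k+1)}\big).$$
For $i<k$, this is eventually smaller than any slow radius. The lower bound therefore holds on $\widetilde\Sigma_\delta$ too.

(b) For $p_*<p'\le p_*+1$ we have $f_S^{p'}\le Cf_S^p$, with $C$ independent of $p'$. The classes increase with $\delta$. Part (a), with radius $1/\log T$, gives
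$$\liminf_{T\to\infty}T^\beta\mathcal R_T(p,\cdot)\ge C^{-1}P(k,R)\Big(\int f_0^{q'}dx\Big)^\beta,\qquad q'=(p'-p_*)/\beta.$$
The right side tends to infinity as $p'\downarrow p_*$. ∎

To describe the remaining zones, put
$$x_T=\Big(\frac{k(\nu+1)\log T}{a(2k+r)}\Big)^{1/(\nu+1)},\qquad\alpha=\frac p{2k+r},\qquad m=2k+r-p.$$
For $0<p<p_*$, let
$$Q(k,p,r)=\frac1\alpha\Big(\frac{4kp}{m^2}\int_0^\infty A^{4kp/m-3}\,\psi(A)\,dA\Big)^{1-\alpha}.$$
In this range $0<4kp/m<2$, so $0<Q<\infty$ by Lemma 2.

**Theorem 4.** *Assume (2) and (6), and let $\delta=\delta_T\to0$ be slow. If $p=p_*$, then*
$$\mathcal R_T(p,\Theta_\delta)\sim P(k,R)\Big(\frac{2x_T}T\Big)^\beta. \tag{21}$$
*If $0<p<p_*$, then*
$$\mathcal R_T(p,\Theta_\delta)\sim Q(k,p,r)\,\Big(\frac{\delta^2}{a\,x_T^\nu}\Big)^{1-\alpha}\Big(\frac R{(\delta^2T)^{2k}}\Big)^\alpha. \tag{22}$$
*For $r=2$, both relations hold with $\Sigma_\delta$ in place of $\Theta_\delta$.*

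*Proof.* We evaluate $F_T$ for an arbitrary $\lambda=T^{-2k\alpha+o(1)}$. Condition (12) holds, since $2k\alpha<p$ and $2k\alpha\le\beta$. We have
$$A_\lambda(y)=(y/\varphi)^{m/4k},\qquad\varphi=\big((\delta^2T)^{2k}\lambda\big)^{-1/m}=T^{-2k/(2k+r)+o(1)}.$$
By (6), as $|x|\to\infty$ and $\delta\to0$,
$$|S(x)|\sim a|x|^\nu,\qquad\log f_S(x)\sim-\frac{2a|x|^{\nu+1}}{\nu+1},$$
uniformly on $V_\delta$. Fix a small $\eta>0$. Split the line into the inner region $\{f_S>\varphi T^\eta\}$, the outer region $\{f_S<\varphi T^{-\eta}\}$, and the two intervals between them. On these two intervals, $|x|=x_T(1+O(\eta)+o(1))$.

Suppose that $p=p_*$, so that $q=0$. On the inner region, $\psi(A_\lambda(f_S))\to c_k$ uniformly, and this region has length $2x_T(1+O(\eta)+o(1))$. The two intervals contribute $(O(\eta)+o(1))x_T$ to $\int\psi(A_\lambda(f_S))\,dx$. The outer region contributes $O(T^{-\eta m/2k})$, by (11) and $\psi(A)\le A^2$. Since $\eta$ is arbitrary,
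$$F_T(\lambda,f_S)\sim K_T\lambda^{-s},\qquad s=\frac1{2k},\qquad K_T=\frac{2c_kx_T}T.$$

Suppose now that $p<p_*$, so that $q=p-m/(2k)<0$. Then
$$F_T(\lambda,f_S)=\delta^2\varphi^p\int H(f_S/\varphi)\,dx,\qquad H(u)=u^q\psi(u^{m/4k})\le\min(u^p,c_ku^q).$$
The inner and outer regions contribute $O(T^{\eta q}\log T+T^{-\eta p})=o(x_T^{-\nu})$ to the integral. On each of the two remaining intervals, substitute $u=f_S(x)/\varphi$, for which $|dx|=|du|/(2|S(x)|u)$. Letting $T\to\infty$ and then $\eta\to0$ gives
$$\int H(f_S/\varphi)\,dx\sim\frac1{ax_T^\nu}\int_0^\infty H(u)\frac{du}u=\frac{\mathcal I}{ax_T^\nu},\qquad\mathcal I=\frac{4k}m\int_0^\infty A^{4kp/m-3}\psi(A)\,dA.$$
Thus
$$F_T(\lambda,f_S)\sim K_T\lambda^{-s},\qquad s=\frac pm=\frac\alpha{1-\alpha},\qquad K_T=\frac{\mathcal I\,\delta^2}{ax_T^\nu}\,(\delta^2T)^{-2ks}.$$

In both cases the equivalence is uniform on $V_\delta$, and $\lambda=(sK_T/R)^{1/(1+s)}$ is of the assumed order $T^{-2k\alpha+o(1)}$. Take $U_T=\{f_0\ge y_T\}$. The complement of $U_T$ contributes at most $C\delta^2y_T^p=o(\lambda)$ to $F_T(t\lambda,f_0)$, so (16) holds. Theorems 1 and 2 give (19), which is (21) in the first case and (22) in the second. ∎

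## 4. Concluding Remarks

### 4.1. Kullback–Leibler loss

By Theorem 3, the loss with $p=1$ admits the rate $T^{-\beta}$ on $\Theta_\delta(r,R)$, for small $\delta$, exactly when $r<1$.

As an example, take the Ornstein–Uhlenbeck centre $S_0(x)=-x$ and a slow radius. On the class of [4], formula (22) reads
$$\mathcal R_T(1,\Sigma_\delta)\sim Q(k,1,2)\,(R\delta^2)^{\frac1{2k+2}}\Big(\frac{k\log T}{k+1}\Big)^{-\frac{2k+1}{4k+4}}\,T^{-\frac k{k+1}}.$$
If both the loss and the smoothness are measured in $L^2$ of the invariant law, then $p=r=1$. This case is exactly critical:
$$\mathcal R_T\big(1,\Theta_\delta(1,R)\big)\sim P(k,R)\Big(\frac{8k\log T}{2k+1}\Big)^{\frac k{2k+1}}\,T^{-\frac{2k}{2k+1}}.$$

### 4.2. The kernel-type estimator

For $r=2$ and $p<2$, the bandwidth $h_\lambda(f_S(x))$ becomes smaller in the tails, although there are fewer observations there. The estimator of [4] has a constant bandwidth, and cannot follow this behaviour.

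That estimator is a ratio $S_T^*=\vartheta_T/d_T$. The Fourier transform of $\vartheta_T$ is $2T^{-1}\int_0^Te^{i\omega X_t}dX_t$ times a filter with values in $[0,1]$ and support in $[-N,N]$, where $N\asymp T^{1/(2k+1)}$. The denominator $d_T$ is $2\Lambda_T/T$ plus a positive deterministic term that is uniformly $O(N^{-k}T^{-c})$ for some $c>0$.

**Proposition 1.** *Assume (2), and fix $p>0$ and a small $\delta>0$. For some $C$ and all large $T$,*
$$\sup_{S\in\Sigma_\delta}\mathbf E_S\int(S_T^*-S)^2f_S^{\,p}\,dx\ge T^{-kp/(2k+1)}(\log T)^{-C}.$$

For every $p<2$, this exceeds the rates in Theorems 3 and 4 by a power of $T$.

*Proof.* Choose $z>0$ with $f_0(z)=N^{-k}$. Let $l=(\log T)^{-C_1}$, with $C_1>0$ so large that $f_0\sim N^{-k}$ on $U=[z,z+l]$. Take a nonzero $\chi\in C_c^\infty(0,1)$ with $|\chi|\le1$, and put
$$g(x)=\delta\,\chi\big((x-z)/l\big)\sin(2Nx),\qquad S=S_0+g.$$
Then $f_S/f_0\to1$ uniformly, $\int g^2\asymp l$, and $\int(g^{(k)})^2f_S^2=O(l)$. By Lemma 7, $S\in\Sigma_\delta$ for large $T$.

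On $[-N,N]$, the Fourier transform of $g$ decays faster than any power of $T$. Also $\mathbf E_S\int\vartheta_T^2\le CN$. Hence $\int g\vartheta_T=o(lN^{-k})$ in probability.

By Lemma 4, with probability tending to one, $d_T=2f_S(1+O(T^{-c'}))$ on $U$ for some $c'>0$. Integration by parts gives $\int gS_0f_S=O(N^{-k-1}\log^CT)$. Therefore, with probability tending to one,
$$\int_Ug\,d_T\,(S-S_T^*)\,dx=(2+o(1))\,N^{-k}\int g^2dx.$$
The Cauchy–Schwarz inequality yields $\int_U(S_T^*-S)^2\ge(1+o(1))\int g^2$. The weight on $U$ is $N^{-kp}(1+o(1))$, which proves the claim. ∎

### 4.3. Scope of the results

We have no closed form for $\psi$, and hence none for $Q$. The inequality $\psi(A)\le\min(A^2,c_k)$ gives the explicit bound
$$Q(k,p,r)\le\alpha^{-1}c_k^{2k\alpha}\big((2k+1)(p_*-p)\big)^{\alpha-1}.$$

The estimator of Section 3.3 uses $S_0$, $\delta$, $k$, $R$, $p$ and $r$. Its role is to show that the lower bounds are exact, and we make no claim of adaptivity.

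For $k=1$, the class $\widetilde\Sigma_\delta$ equals $\Theta_\delta(2,R)$, so Theorem 4 covers it. For $k\ge2$ and $p\le p_*$, we have shown that the rate $T^{-\beta}$ fails on $\widetilde\Sigma_\delta$, but we have not determined the rate that replaces it.

## 5. Appendix

Condition (2) is assumed throughout, and all trends belong to $V_{\delta_0}$.

**Lemma 4.** *For $T\ge2$, $\varepsilon\in(0,1)$ and $y>0$,*
$$\mathbf P_S\Big(\sup_{x:\,f_S(x)\ge y}\Big|\frac{\Lambda_T(x)}{Tf_S(x)}-1\Big|>\varepsilon\Big)\le\frac{C\log T}{\varepsilon^2T}+Ce^{-c\varepsilon^2Ty}.$$

*Proof.* Write $f=f_S$, and condition on $X_0=z$. With the scale function $\sigma(x)=\int_0^xdv/f(v)$, the process $\sigma(X)$ is a time-changed Brownian motion. Its local time at $\sigma(x)$ is $\Lambda_t(x)/f(x)$. Put
$$\tau_u=\inf\{t:\Lambda_t(z)>uf(z)\},\qquad Z(x)=\Lambda_{\tau_u}(x)/f(x).$$
By the second Ray–Knight theorem [15, Chapter XI, §2], on each side of $z$ the process $Z$ is a squared Bessel process of dimension zero in the variable $w=|\sigma(x)-\sigma(z)|$, started at $u$. It is thus a martingale with $d\langle Z\rangle=4Z\,dw$. By (11),
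$$\mathbf E(Z(x)-u)^2=4uw\le Cu\big(1/f(x)+1/f(z)\big).$$
Since $\tau_u=\int Zf\,dx$, Minkowski's inequality gives $\mathbf E(\tau_u-u)^2\le Cu/f(z)$. With $\eta=\varepsilon/3$, it follows that
$$\mathbf P(|\tau_u-u|>\eta u)\le\frac C{\eta^2uf(z)}.$$

On $\{f\ge y\}$ we have $w\le\bar w:=C(1/y+1/f(z))$. Over this range, the bracket of $Z$ is at most $8u\bar w$ until $|Z-u|$ reaches $\eta u$. The exponential inequality for continuous martingales gives
$$\mathbf P\Big(\sup_{\{f\ge y\}}|Z-u|>\eta u\Big)\le4e^{-\eta^2u/(16\bar w)}\le4e^{-c\eta^2uy}+\frac C{\eta^2uf(z)}.$$

Apply both bounds at $u_\pm=T/(1\mp\eta)$. Outside the exceptional events, $\tau_{u_-}\le T\le\tau_{u_+}$. Consequently, on $\{f\ge y\}$,
$$1-\varepsilon\le\frac{1-\eta}{1+\eta}\le\frac{\Lambda_T}{Tf}\le\frac{1+\eta}{1-\eta}\le1+\varepsilon.$$
Finally, truncate the conditional bound at one and integrate against $f(z)\,dz$, using $\int\min(f,1/T)\,dz\le CT^{-1}\log T$. ∎

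The next two lemmas adapt the local time coupling of [5] and [6] to one block $(I,n)$, with its operator $D$. Put $J_t=\mathbf 1\{\Lambda_t(X_t)\le n\}$. For a bounded Borel function $\gamma$ on $[0,L]$, let
$$\mathcal N(\gamma)=\int_0^\infty(D\gamma)(X_t)J_t\,dW_t.$$

**Lemma 5.** *Given $X_0$, the map $\mathcal N$ is a standard Gaussian white noise on $[0,L]$. If $S-S_0=D\gamma$ on $I$, then, given $X_0$, the process*
$$Y(u)=\int_0^\infty(D\mathbf 1_{[0,u]})(X_t)J_t\,\big(dX_t-S_0(X_t)\,dt\big)$$
*follows the model (7).*

*Proof.* By recurrence, $\Lambda_\infty\equiv\infty$. For bounded $\phi$ supported in $I$, the space-time occupation formula gives, pathwise,
$$\int_0^\infty\phi(X_t)J_t\,dt=\int_I\phi(x)\int_0^\infty\mathbf 1\{\Lambda_t(x)\le n\}\,d_t\Lambda_t(x)\,dx=n\int_I\phi\,dx.$$
By (15), the martingale $M_t$ that defines $\mathcal N(\gamma)$ therefore has the deterministic total bracket $\|\gamma\|^2$. Hence $\exp(iM_t+\langle M\rangle_t/2)$ is a bounded martingale, and
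$$\mathbf E\big[e^{i\mathcal N(\gamma)}\mid X_0\big]=e^{-\|\gamma\|^2/2}.$$
Linearity in $\gamma$ proves the first assertion. The same occupation formula gives $Y(u)=\int_0^u\gamma+\mathcal N(\mathbf 1_{[0,u]})$. ∎

**Lemma 6.** *Let $\pi\in\Pi_L(A)$, let $S_*$ be a trend, and put $S_\gamma=S_*+D\gamma$. Suppose that $\eta\in(0,1)$ and that every atom $\gamma$ of $\pi$ satisfies*
$$\|\gamma\|^2\le M,\qquad\sup|f_{S_\gamma}/f_{S_*}-1|\le\eta,\qquad\mathbf P_{S_\gamma}\big(\max_I\Lambda_T>n\big)\le\eta.$$
*Then every estimator $\bar S_T$ satisfies*
$$\int\mathbf E_{S_\gamma}\int_I(\bar S_T-S_\gamma)^2dx\,d\pi(\gamma)\ge\frac{\mathcal B(\pi)-12\eta M}n.$$

*Proof.* Let $\bar\gamma$ be the projection of $D^{-1}((\bar S_T-S_*)|_I)$ on the ball of radius $\sqrt M$ about zero. By (15), the loss is at least $\|\bar\gamma-\gamma\|^2/n$. Also $\|\bar\gamma-\gamma\|^2\le4M$.

Construct $\mathcal N$ under $\mathbf P_{S_*}$, and define measures on infinite paths by
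$$d\mathbf Q_\gamma=\exp\{\mathcal N(\gamma)-\|\gamma\|^2/2\}\,d\mathbf P_{S_*}.$$
The white noise $\mathcal N$ is sufficient for this family. By Lemma 5 and the Cameron–Martin formula, it follows (7) under $\mathbf Q_\gamma$. Hence
$$\int\mathbf E_{\mathbf Q_\gamma}\|\bar\gamma-\gamma\|^2d\pi\ge\mathcal B(\pi).$$

Now restrict the measures to paths up to time $T$. On $\Omega=\{\max_I\Lambda_T\le n\}$, we have $J_t=1$ whenever $t\le T$ and $X_t\in I$. Girsanov's formula gives
$$\frac{d\mathbf P_{S_\gamma}}{d\mathbf Q_\gamma}=\frac{f_{S_\gamma}(X_0)}{f_{S_*}(X_0)}\in[1-\eta,1+\eta]\quad\text{on }\Omega.$$
In particular, $\mathbf Q_\gamma(\Omega)\ge(1-\eta)/(1+\eta)\ge1-2\eta$. Therefore
$$\mathbf E_{S_\gamma}\|\bar\gamma-\gamma\|^2\ge(1-\eta)\,\mathbf E_{\mathbf Q_\gamma}\big[\mathbf 1_\Omega\|\bar\gamma-\gamma\|^2\big]\ge\mathbf E_{\mathbf Q_\gamma}\|\bar\gamma-\gamma\|^2-12\eta M.$$
Integrate with respect to $\pi$. ∎

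The last lemma compares the classes. A one-sided comparison was proved in [4, Theorem 5], under uniform bounds on $g',\dots,g^{(k-1)}$. Interpolation makes those bounds unnecessary.

**Lemma 7.** *If $0<R_1<R<R_2$, then for all sufficiently small $\delta$,*
$$\Theta_\delta(2,R_1)\subset\Sigma_\delta\subset\Theta_\delta(2,R_2).$$

*Proof.* Differentiate $f_S'=2Sf_S$ repeatedly, and substitute $S=S_0+g$. The function
$$\Delta=f_S^{(k+1)}-f_0^{(k+1)}-2g^{(k)}f_S$$
is the sum of a term $w_0(f_S-f_0)$ and finitely many terms of the form
$$w\,f_S\prod_{i=1}^lg^{(j_i)},\qquad l\ge1,\qquad J:=\sum_ij_i\le k-1.$$
The functions $w_0$ and $w$ depend only on $S_0$ and grow at most polynomially. By (11) and dominated convergence, the first term tends to zero in $L^2(\mathbb R)$ as $\delta\to0$, uniformly on $V_\delta$.

Partition the line into intervals $U\ni x_U$ of lengths $|U|\asymp(1+|x_U|)^{-C}$, with $|U|\le1$, so that $f_S$ varies by a bounded factor on each. Let $|\cdot|_t$ be the $L^t$ norm for normalized Lebesgue measure on $U$. The Gagliardo–Nirenberg inequality [13] on $[0,1]$ states that, for $1\le j<k$,
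$$\|u^{(j)}\|_{2k/j}\le C\|u^{(k)}\|_2^{j/k}\|u\|_\infty^{1-j/k}+C\|u\|_\infty.$$
After rescaling, for $\delta\le1$, it gives
$$|g^{(j)}|_{2k/j}\le C\delta^{1-j/k}z^{j/k},\qquad z=|g^{(k)}|_2+|U|^{-k}\ge1.$$
For $j=0$ this is the uniform bound on $g$. By the inequalities of Hölder and Young,
$$\Big|w\prod_ig^{(j_i)}\Big|_2\le C\delta^{l-J/k}z^{J/k}\sup_U|w|\le C\delta^{1/k}\Big(z+\sup_U|w|^k\Big).$$

Square this bound, multiply by $|U|\sup_Uf_S^2$, and sum over the intervals of a finite union $E$. The polynomial terms have a bounded sum by (11). We obtain
$$\|\Delta\|_{L^2(E)}\le\omega(\delta)\big(1+\|g^{(k)}f_S\|_{L^2(E)}\big),$$
where $\omega(\delta)\to0$ does not depend on $S$ or $E$. All norms over $E$ are finite. The triangle inequality, followed by $E\uparrow\mathbb R$, gives both inclusions. ∎
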